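# Estimating a High-Dimensional Variance Index Without a Model for the Mean, for Most Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $\mathrm{var}(Y\mid x)=g(\beta^Tx)$ with $g$ unknown. The standardized predictor $x\in\mathbb R^p$ has an unknown law satisfying a Poincaré inequality, and the sample size $n$ lies between $p^{1+c}$ and a fixed power of $p$. We show that, for most directions $\beta$, the mean function need not be modeled, smooth, or consistently estimated. If $g$ is continuous, is not a polynomial, and has a nonzero second Hermite coefficient, then under moment conditions a polynomial-time procedure returns a bounded list containing an estimate with the known-mean rate $(p/n)^{1/2}$. One estimate suffices when the mean is known up to a small constant error. If in addition $g$ is smooth and positive, the errors are normal, and the mean is bounded with $L^4$ norm at most $\rho\to0$, we find the exact minimax constant. For $p^K\ll n\rho^4\ll p^{K+1}$ it is determined by the weighted distance from $g'$ to the polynomials of degree below $K$. For polynomial links the known-mean rate can be unattainable.

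*Key words and phrases:* Conditional variance, Hermite polynomials, minimax constant, random projection, single-index model.

## 1. Introduction

A conditional variance measures spread around a conditional mean, so its estimation usually begins with the mean. Let $Y=m(x)+\varepsilon$, where $x\in\mathbb R^p$, $E(\varepsilon\mid x)=0$, and

$$E(\varepsilon^2\mid x)=g(\beta^Tx),\qquad \|\beta\|=1. \tag{1.1}$$

Zhu, Dong and Li (2013) estimated $\beta$ from doubly robust equations. For fixed $p$ and a smooth single-index mean, their estimator behaves as if $m$ were known. They suggested that the single-index form of the mean is dispensable, and they singled out very large $p$ as an open problem.

Existing theory is pessimistic about removing the mean model. A smooth mean is harmless in one dimension (Fan and Yao (1998)), but a rough mean is not (Hall and Carroll (1989); Wang et al. (2008)), and the required smoothness grows with $p$ (Cai, Levine and Wang (2009)). Even a constant variance is uniformly root-$n$ estimable only if the Hölder exponent of $m$ is at least $p/4$; Aronow and Lopatto (2026) give the minimax exponents below that threshold. If a regression function is known only up to an error $\rho$, quadratic functionals carry an unavoidable error of order $\rho^2$ (Balakrishnan, Kennedy and Wasserman (2023)). In the partially linear model, Jin, Mackey and Syrgkanis (2025) obtain higher powers of $\rho$ from independent non-normal noise, and show that normal noise gives no such gain.

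We show that a large dimension reverses this conclusion for most directions. Throughout, $p\to\infty$, and $\beta$ is uniform on the unit sphere and independent of the predictors. Unless stated otherwise, $m$ does not depend on $\beta$. Probabilities include the draw of $\beta$. By Markov's inequality, a failure probability $\eta^2$ thus means failure probability at most $\eta$ for each $\beta$ outside a set of measure $\eta$. The exceptional set depends on $m$, and it cannot be removed (Section 3.2).

The predictors are standardized and satisfy a Poincaré inequality, and $n$ grows polynomially and faster than $p$. Subject to the regularity conditions in Appendix A, there are three results.

1. For a nonpolynomial link with nonzero second Hermite coefficient, the rate $(p/n)^{1/2}$ is attained within a bounded list. The mean need only have a bounded eighth moment. The errors may be normal, and their law may depend on $x$.
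2. For the same links, with location-scale errors and a small bounded mean, one further step attains an explicit constant.
3. For normal errors no estimator improves on that constant, even with $g$ and the law of $x$ known.

The use of typical directions follows Diaconis and Freedman (1984) and Hall and Li (1993). Hermite weights are standard for index models with normal predictors (Dudeja and Hsu (2018); Damian, Lee and Bruna (2025)), and Diakonikolas, Kane and Ma (2026) study robust learning of index models under log-concave laws. Here Hermite weights of high degree serve a different purpose, which is to annihilate an arbitrary function of $x$. Our efficiency step is related to the spectral trimming of Ćevid, Bühlmann and Meinshausen (2020), and to the finding of Ghorbani et al. (2021) that high-degree components act as noise in kernel regression.

Section 2 gives the procedures and theorems, Section 3 gives examples, and Section 4 discusses limitations. Conditions and proofs are in the Appendix.

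## 2. The Procedure and Its Properties

### 2.1. Estimating equations that ignore the mean

Let $N$ be standard normal and let $H_0,H_1,\ldots$ be the orthonormal Hermite polynomials. Put

$$g_l=E\{g(N)H_l(N)\},\qquad c_l=(l+1)^{1/2}g_{l+1},\qquad Z=Y^2,\qquad h=m^2 .$$

Then $E(Z\mid x)=g(\beta^Tx)+h(x)$. The loss of a unit vector $b$ is $L(b)=1-(b^T\beta)^2$.

Equation (2.5) of Zhu, Dong and Li (2013) is $E[\varepsilon^2\{x-E(x\mid\beta^Tx)\}]=0$. Let $\tilde x$ be an independent copy of $x$, and let $k_M(s,t)=\sum_{k=0}^MH_k(s)H_k(t)$. We use instead

$$T_l(b)=E\{Z\,H_l(b^Tx)\,k_M(b^Tx,b^T\tilde x)\,(x-\tilde x)\}. \tag{2.1}$$

Averaging over $\tilde x$ gives a series version of $x-E(x\mid b^Tx)$, weighted by a density as in Powell, Stock and Stoker (1989). This centering removes the contribution of $g$ at $b=\beta$. The weight $H_l$, with $l\ge 2M+2$, removes the contribution of $h$. For most $\beta$, both cancellations hold to any prescribed power of $1/p$ once $M$ is large.

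### 2.2. Rate of convergence

Fix integers $M$, $J$ and $R$. Sums over $l$ in the following algorithm run over $2M+2\le l\le J$.

1. Let $\widehat B$ be the average of $(Z_i\wedge\log p)(x_ix_i^T-I)$ over half of the sample. This is a truncated principal Hessian matrix (Li (1992)). Order its eigenvalues by modulus.
   - The *single version* starts at the leading eigenvector.
   - The *list version* starts at every point of a $1/R$-net, of size at most $(3R)^R$, of the unit sphere in the span of the $R$ leading eigenvectors.
2. Put $t^*=\lceil\log_2n\rceil$. From the other half form disjoint blocks $t=1,\ldots,t^*$, where block $t$ has $n_t=\lfloor n/\{8(t^*-t+1)^2\}\rfloor$ disjoint pairs of observations.
3. Given the current value $b_{t-1}$, let $\widehat T_l$ and $\hat c_l$ be the block-$t$ averages estimating $T_l(b_{t-1})$ and $(l+1)^{1/2}E\{ZH_{l+1}(b_{t-1}^Tx)\}$. Obtain $b_t$ by normalizing
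$$b_{t-1}+\sum_l\hat c_l\widehat T_l\Big/\sum_l\hat c_l^2. \tag{2.2}$$
Return $b_{t^*}$ for each starting value.

**Theorem 1.** *Assume (C1)–(C4), so in particular $g$ is not a polynomial and $g_2\ne0$. There is an $M$, depending only on the exponent $\kappa$ in (C2), such that the following hold for every sufficiently large fixed $J$.*

*(a) Let $m$ be any function, not depending on $\beta$, that satisfies the moment bound in (C3). For every sufficiently large fixed $R$, the best vector $\hat\beta$ returned by the list version satisfies $L(\hat\beta)=O_P(p/n)$.*

*(b) There is a constant $\rho_0>0$ with the following property. Let $\mathcal M$ be an unknown linear space of functions with finite eighth moments, of dimension at most $p^\kappa$ and not depending on $\beta$. Let $m\in\mathcal M$ depend on $\beta$ in any way, subject to (C3) and $E m^4(x)\le\rho_0^4$ for each $\beta$. Then the single version satisfies $L(\hat\beta)=O_P(p/n)$.*

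**Remark 1.** The dimension of $\mathcal M$ may far exceed $n$. For instance, $\mathcal M$ may contain one arbitrary function together with all polynomials of a fixed degree. Part (b) also applies to residuals $Y-\hat m(x)$, when $\hat m$ is fitted on separate data from a fixed dictionary of polynomial size. The error $m-\hat m$ must meet the moment bounds, but it need not tend to zero.

### 2.3. The exact cost of the unknown mean

Let $\mathcal F(\rho)$ be the class of measurable $m$ with $|m|\le1$ and $Em^4(x)\le\rho^4$. Any fixed reference function can first be subtracted from $Y$. Define

$$\mathcal I_K=\min_{\deg q<K}E\left[\frac{\{g'(N)-q(N)\}^2}{g^2(N)}\right], \tag{2.3}$$

where $q$ is a polynomial, and $q=0$ when $K=0$.

Fix a small fraction $\gamma$ and integers $d\ge K$ and $d'>K$.

1. Apply the single version to two disjoint subsamples of size $\lfloor\gamma n\rfloor$, obtaining $b$ and $b'$. Let $X$ and $\mathbf Z$ be the design matrix and the vector of squared responses of the remaining $n_1$ observations. For a unit vector $v$, let $\Psi_l(v)$ have rows $H_l(v^Tx_i)\,x_i^T(I-vv^T)$.
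2. Put $\mathbf A=\sum_{l=K}^d\int\Psi_l(v)\Psi_l(v)^Tdv$, with $dv$ the uniform probability on the sphere, and put $D=\lfloor\{n\rho^4\min(n,p^{K+1})\}^{1/2}\rfloor$. Let $\Pi$ project $\mathbb R^{n_1}$ onto the span of the $D$ leading eigenvectors of $\mathbf A$ and the vectors of sample values of all polynomials in $x$ of degree at most $K$. Write $\Pi^\perp=I-\Pi$.
3. With functions applied to vectors entrywise, put
$$S_l=n_1^{-1}\Psi_l(b)^T\Pi^\perp\mathbf Z,\qquad s_{lk}(v)=n_1^{-1}\Psi_l(v)^T\Pi^\perp H_k(Xv).$$
Let $P$ project $\mathbb R^p$ onto the orthogonal complement of $\{s_{lk}(b'):K\le l\le d,\ K<k\le d'\}$.
4. For $K\le l,k\le d$, let $\hat c_l$ and $\widehat\Omega_{lk}$ be the averages of $(l+1)^{1/2}Z_iH_{l+1}(b^Tx_i)$ and $Z_i^2H_l(b^Tx_i)H_k(b^Tx_i)$. Put $\hat a=\widehat\Omega^{-1}\hat c/(\hat c^T\widehat\Omega^{-1}\hat c)$. Obtain $\hat\beta$ by normalizing $b+P\sum_l\hat a_lS_l$.

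The entries of $\mathbf A$ are spherical moments of fixed order, so both algorithms run in polynomial time for fixed tuning constants.

**Theorem 2.** *Assume (C1)–(C5), so in particular $\varepsilon=g^{1/2}(\beta^Tx)\epsilon$ with $\epsilon$ independent of $x$ and $\tau=\mathrm{var}(\epsilon^2)<\infty$. Let $K\ge0$ be fixed, $\rho\to0$, $n\rho^4=o(p^{K+1})$ and $p^K=o(n)$. Given $\eta>0$, take $J$ and $d$ large, $\gamma$ small, and then $d'$ large. Then*

$$\liminf_{p\to\infty}\ \inf_{m\in\mathcal F(\rho)}\Pr\left\{\frac npL(\hat\beta)\le\frac{\tau}{\mathcal I_K}+\eta\right\}\ge1-\eta .$$

**Theorem 3.** *Assume (C1)–(C3) and (C5), with normal $\epsilon$. Let $\rho\le1$, and suppose that $K=0$ or $n\rho^4/p^K\to\infty$. For every $t<2/\mathcal I_K$, where $2/0=\infty$, and every estimator, even one that uses $g$ and the law of $x$,*

$$\inf_{m\in\mathcal F(\rho)}\Pr\left\{\frac npL(\hat\beta)\le t\right\}\longrightarrow0 .$$

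*The same holds for the best member of any list of bounded length.*

Normal errors have $\tau=2$. Under (C1)–(C5), with $\rho\to0$ and $p^K\ll n\rho^4\ll p^{K+1}$, the minimax loss for normal errors is therefore $\{2+o(1)\}p/(n\mathcal I_K)$, in the sense of these probability bounds. The case $K=0$ is the familiar regime $\rho^2\ll(p/n)^{1/2}$, in which the mean costs nothing. Each further factor $p$ in $n\rho^4$ removes one more polynomial degree from the information.

## 3. Examples

### 3.1. Two families of links

For the log-linear variance $g(t)=e^{at}$, $a\neq0$, with sub-Gaussian predictors, a shift of $N$ in (2.3) and the Hermite expansion of $e^{at}$ give

$$\mathcal I_K=a^2e^{-a^2}\sum_{l\ge K}a^{2l}/l!.$$

The efficiency relative to a known mean is thus a Poisson tail probability.

*Table 1. The inflation factor $\mathcal I_0/\mathcal I_K$, computed from this formula.*

| | $K=0$ | $K=1$ | $K=2$ | $K=3$ |
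|---|---|---|---|---|
| $a=1$ | 1 | 1.58 | 3.78 | 12.45 |
| $a=2$ | 1 | 1.02 | 1.10 | 1.31 |

If $g$ is a positive polynomial of degree $K$, then $\mathcal I_K=0$. For fixed $\rho$ and $n\gg p^K$, Theorem 3 rules out the rate $(p/n)^{1/2}$. Theorem 1 must therefore exclude polynomial links.

### 3.2. Why exceptional directions and lists are needed

Both examples use *frozen signs*. Partition $\mathbb R^p$ into cells of probability at most $n^{-3}$, and attach an independent random sign to each cell. Given the signs, this defines a function of $x$. With probability at least $1-1/n$ no two observations share a cell, and then the observed signs are independent.

*Exceptional directions.* Let $g$ be Lipschitz, let $\|\beta_1-\beta_2\|\le\rho^2/\mathrm{Lip}(g)$, and put $v_j=g(\beta_j^Tx)$. With independent signs $\epsilon_1,\epsilon_2$, consider

$$Y=(v_1\wedge v_2)^{1/2}\epsilon_1+|v_1-v_2|^{1/2}\epsilon_2 .$$

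Freezing $\epsilon_2$ on $\{v_2>v_1\}$ gives (1.1) with index $\beta_1$. Freezing it on $\{v_1>v_2\}$ gives index $\beta_2$. Both means have $Em^4\le\rho^4$. So no guarantee valid for all directions and means can beat the order $\rho^2$, whatever $n$ is.

*Lists.* Let $Y=g^{1/2}(\beta_1^Tx)\epsilon_1+g^{1/2}(\beta_2^Tx)\epsilon_2$, with $\beta_1,\beta_2$ independent and uniform. Either term can be frozen and regarded as the mean. By symmetry, a single estimate cannot locate the variance index with probability above $1/2+o(1)$.

## 4. Discussion

A mean chosen without reference to $\beta$ can imitate the low-degree part of a change in $\beta$. It cannot imitate the high-degree part, because its squared norm would have to be spread over too many directions. Theorems 2 and 3 locate the boundary between the two parts.

The results are asymptotic, and the degrees used in the proofs are large, so we make no claim about small samples. Standardization presumes that the first two moments of $x$ are known. A nonpolynomial single-index mean whose index stays correlated with $\beta$ is in general not covered. The exact constant for fixed $\rho$, and at the boundaries $n\rho^4\asymp p^K$, is not determined here.

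## Appendix: Conditions and Proofs

### Appendix A: Conditions

The law of $x$ and the function $m$ may change with $p$. Call $\varphi$ *tempered* if $|\varphi(t)|\le Ce^{C|t|}$ and each moment of $\varphi(b^Tx)$ is bounded uniformly in $p$ and in unit $b$. Under (C1) polynomial growth suffices. Exponential growth suffices if the variables $b^Tx$ are uniformly sub-Gaussian.

**(C1)** The vector $x$ has a density, $Ex=0$, $Exx^T=I$, and $\mathrm{var}f(x)\le C_PE\|\nabla f(x)\|^2$ for all locally Lipschitz $f$, with $C_P$ fixed.

**(C2)** For a fixed $\kappa$, $C^{-1}p^{1+1/\kappa}\le n\le p^\kappa$. The observations are independent and identically distributed given $\beta$.

**(C3)** The link $g$ is fixed, continuous and tempered. Given $\beta$, $Em^8(x)\le C$ and $E[\{E(\varepsilon^4\mid x)\}^2]\le C$.

**(C4)** The link $g$ is not a polynomial, and $g_2\ne0$.

**(C5)** The link $g$ is positive and continuously differentiable, with $g'$ and $1/g$ tempered. Also $\varepsilon=g^{1/2}(\beta^Tx)\epsilon$, where $\epsilon$ is independent of $(x,\beta)$ and has a fixed law with mean 0, variance 1 and finite fourth moment.

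Every standardized log-concave law satisfies (C1) with a universal constant (Bizeul, Klartag and Lehec (2026, Theorem 1.1)).

### Appendix B: Proofs of the theorems

Write $u=\beta^Tx$ and $r_n=(p/n)^{1/2}$. The expectation $E_x$ holds $\beta$ fixed, and $E_\beta$ holds the predictors fixed. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We use $tH_l-H_l'=(l+1)^{1/2}H_{l+1}$. Lemmas 1–3 are in Appendix C.

**Proof of Theorem 1.** In case (a), let $\mathcal M$ be the span of $m$. Take $M=M(3\kappa+5,0)$ from Lemma 3. By (C4), the vector $c=(c_l)_{2M+2\le l\le J}$ is nonzero for large $J$.

*Step 1: the population equations.* Let $\mathcal S\subset L^2$ be spanned by the products $f_1f_2\pi$, where $f_1,f_2\in\mathcal M+\mathbb R$ and $\pi$ is a polynomial of degree at most two. Its dimension is $O(p^{2\kappa+2})$.

Let $\varphi$ be tempered with vanishing Hermite coefficients through degree $M$. Lemma 3(b), applied to an orthonormal basis of $\mathcal S$, shows that the projection of $\varphi(u)$ on $\mathcal S$ has squared norm $O_P(p^{-\kappa-3})$. Since $E_x\{(1+h^2)\|x\|^{2j}\}\le Cp^2$ for $j\le2$,

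$$\|E_x\{\varphi(u)x^{\otimes j}\}\|+\|E_x\{\varphi(u)h(x)x^{\otimes j}\}\|=o_P(n^{-1/2}),\qquad j=0,1,2. \tag{B.1}$$

Write $T_l=T_l^g+T_l^h$ according to $E(Z\mid x)=g(u)+h(x)$. For $k\le M$, both $H_lH_k$ and $(H_lH_k)'$ have vanishing Hermite coefficients through degree $M$. Every term of $T_l^h(\beta)$, and of its derivative in $b$, is a bounded factor times an expression covered by (B.1). Both are therefore $o_P(n^{-1/2})$.

Next put $f_k=E_xH_k(u)$ and $\mu_k=E_x\{H_k(u)x\}$, which are bounded in norm. Let $\alpha_{ki}=E\{(gH_lH_kH_i)(N)\}$. Apply (B.1) to $\varphi=gH_lH_k-\sum_{i\le M}\alpha_{ki}H_i$. This gives

$$T_l^g(\beta)=\sum_{k,i\le M}\alpha_{ki}(\mu_if_k-f_i\mu_k)+o_P(n^{-1/2})=o_P(n^{-1/2}),$$

because $\alpha$ is symmetric.

By Lemma 2, the derivative of $T_l^g$ at $\beta$ differs by $o_P(1)$ in operator norm from its value for normal predictors. We have $Ek_M(t,N)=1$ and $E\partial_2k_M(t,N)=t$. Hence the normal value maps $\delta\perp\beta$ to

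$$E[g(N)\{H_l'(N)-NH_l(N)\}]\,\delta=-c_l\delta .$$

The first two derivatives of $T_l$ are bounded on the unit ball, by Hölder's inequality. For unit $b$ and $\theta=\|b-\beta\|$, we have $\beta^T(b-\beta)=-\theta^2/2$. Thus there is $e=o_P(1)$, not depending on $b$, with

$$\|T_l(b)+c_l(b-\beta)\|\le e\theta+C\theta^2+en^{-1/2}. \tag{B.2}$$

Lemma 2 and (B.1) likewise give $|(l+1)^{1/2}E_x\{ZH_{l+1}(b^Tx)\}-c_l|\le e+C\theta$.

*Step 2: the iteration.* Let $\nu_{lt}=\widehat T_l-T_l(b_{t-1})$. Given $\beta$ and the past, it is centered with covariance at most $CI/n_t$, by (C3). The conditional variance of $\hat c_l$ is at most $C/n_t$. Since $\sum_tp/n_t\to0$, we may enlarge $e=o_P(1)$ to dominate all these sampling errors.

Let $\tilde b_t$ be the vector (2.2) and $\theta_t=\|b_t-\beta\|$. When $e+\theta_{t-1}$ is below a constant, (B.2) gives

$$\Big\|\tilde b_t-\beta-\sum_l\hat c_l\nu_{lt}/\|\hat c\|^2\Big\|\le C(e+\theta_{t-1})\theta_{t-1}+Cen^{-1/2}. \tag{B.3}$$

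Normalization at most doubles the distance to $\beta$. So there is a constant $\theta_*>0$ such that, if $\theta_0\le\theta_*$, then with probability tending to one, for all $t$,

$$\theta_t\le\theta_{t-1}/2+C\sum_l\|\nu_{lt}\|+Cen^{-1/2}\le\theta_* .$$

As $E\|\nu_{lt}\|\le C(t^*-t+1)r_n$, both $\theta_{t^*-1}$ and $\theta_{t^*}$ are $O_P(r_n)$.

Put $\nu=\sum_lc_l\nu_{lt^*}/\|c\|^2$. One more use of (B.3), with $\beta^T\nu=O_P(n^{-1/2})$, gives

$$b_{t^*}-\beta=\nu+o_P(r_n),\qquad E(\nu\nu^T\mid\beta)\preceq CI/n. \tag{B.4}$$

The update is odd in $b$, so a start near $-\beta$ is equally good.

*Step 3: the start.* Truncating $Z$ changes the mean of $\widehat B$ by $O(1/\log p)$ in operator norm. Lemma 1(b), applied to $(Z\wedge\log p)/\log p$, and Lemma 2 give

$$\|\widehat B-\sqrt2g_2\beta\beta^T-B_h\|=o_P(1),\qquad B_h=E_x\{h(x)(xx^T-I)\}.$$

For symmetric $S$, (C1) gives $\mathrm{var}(x^TSx)\le4C_P\|S\|_F^2$. Hence $\|B_h\|_F^2\le4C_PE_xm^4$.

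In case (b), a sufficiently small $\rho_0$ therefore puts the leading eigenvector within $\theta_*$ of $\pm\beta$, with probability tending to one.

In case (a), $E_\beta\|B_h\beta\|^2=\|B_h\|_F^2/p$, so $\|\widehat B\beta-\sqrt2g_2\beta\|=o_P(1)$. The eigenvalues after the $R$th have modulus at most $CR^{-1/2}+o_P(1)$, which is below $|g_2|$ for large $R$. The component of $\beta$ outside the leading eigenspace is thus $o_P(1)$. If also $1/R<\theta_*$, some net point is within $\theta_*$ of $\beta$ with probability tending to one. Step 2 completes the proof. ∎

**Proof of Theorem 2.** Take any sequence $m\in\mathcal F(\rho)$. The procedure is odd in $b$ and unaffected by the sign of $b'$. We may therefore assume that $\delta=b-\beta$ and $\delta'=b'-\beta$ satisfy (B.4).

Until the last step write $n$ for $n_1$. Put

$$\mathbf u=X\beta,\qquad \Psi_l=\Psi_l(\beta),\qquad \Delta_l=\Psi_l(b)-\Psi_l,\qquad \mathbf Z=g(\mathbf u)+\mathbf h+\boldsymbol\xi,$$

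where $\mathbf h=(h(x_i))_i$. We work on the event that all pairs of predictors are regular in the sense of Lemma 1(a). Its probability tends to one, and on it $E_\beta\|\Psi_l\|_F^2\le C_dnp$. Conditioning on $(\beta,b)$ and using Lemma 1(b),

$$\|\Psi_l\|=O_P(n^{1/2}),\qquad\|\Delta_l\|=O_P(n^{1/2}r_n). \tag{B.5}$$

The same holds with $b'$ in place of $b$.

*Step 1: the projection retains high degrees.* We claim that

$$E_\beta\|\Pi H_k(\mathbf u)\|^2=o_P(n)\quad(k>K),\qquad E_\beta\|\Pi\Psi_l\|_F^2=o_P(np)\quad(l\ge K). \tag{B.6}$$

Write $\beta=\zeta/\|\zeta\|$ with $\zeta$ standard normal. Put $\bar x_i=x_i/\|x_i\|$ and $N_i=\zeta^T\bar x_i$. Replacing $H_k(u_i)$ by $H_k(N_i)$ costs $o(1)$ in mean square, uniformly in $i$. Replacing row $i$ of $\Psi_l$ by $p^{1/2}H_l(N_i)\bar x_i^T$ costs $o(p)$.

After these replacements the two expectations are $\mathrm{tr}(\Pi\mathbf C_k)$ and $p\,\mathrm{tr}(\Pi\mathbf C_{l+1})$, where $\mathbf C_k$ has entries $(\bar x_i^T\bar x_j)^k$. For $k>K$, Lemma 1(a) gives $\|\mathbf C_k\|_F^2=O_P(n+n^2p^{-K-1})$. Also

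$$\|\Pi\|_F^2\le D+(p+1)^K=o\{\min(n,p^{K+1})\}.$$

The Cauchy–Schwarz inequality proves (B.6).

Let $\bar g=g-\sum_{k\le K}g_kH_k$. Then $\Pi^\perp g(\mathbf u)=\Pi^\perp\bar g(\mathbf u)$. Approximate $\bar g$ by a finite Hermite sum, and use (B.6) for the sum and Lemma 2 for the remainder. This yields

$$\|\Pi^\perp g(\mathbf u)-\bar g(\mathbf u)\|=o_P(n^{1/2}). \tag{B.7}$$

*Step 2: the mean is negligible.* The vector $\Pi^\perp\mathbf h$ does not depend on $\beta$ and is orthogonal to the $D$ leading eigenvectors of $\mathbf A$. Therefore

$$E_\beta\|n^{-1}\Psi_l^T\Pi^\perp\mathbf h\|^2\le\frac{\mathrm{tr}(\mathbf A)\,\|\mathbf h\|^2}{n^2(D+1)}=O_P\Big(r_n^2\,\frac{n\rho^4}{D+1}\Big)=o_P(r_n^2).$$

By (B.5), $n^{-1}\Delta_l^T\Pi^\perp\mathbf h=O_P(r_n\rho^2)=o_P(r_n)$.

*Step 3: the signal.* By (B.5) and (B.7),

$$n^{-1}\Delta_l^T\Pi^\perp g(\mathbf u)=n^{-1}\Delta_l^T\bar g(\mathbf u)+o_P(r_n).$$

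Given $(\beta,b)$, the first term on the right is an average of independent vectors, with sampling error $O_P(r_n^2)$. The derivative of $H_l(v^Tx)(I-vv^T)x$ at $v=\beta$ in a direction $y\perp\beta$ is

$$H_l'(u)(y^Tx)(x-u\beta)-H_l(u)\{(y^Tx)\beta+uy\}.$$

For normal predictors its expectation against $\bar g(u)$ is $-c_ly$, since $l+1>K$. Lemma 2 and Taylor's theorem now give

$$n^{-1}\Delta_l^T\Pi^\perp g(\mathbf u)=-c_l\delta+o_P(r_n).$$

*Step 4: the unknown link.* We first show that

$$s_{lk}(b')-s_{lk}(\beta)=o_P(r_n). \tag{B.8}$$

Split $s_{lk}$ according to $\Pi^\perp=I-\Pi$. The part with $I$ is a sample average whose mean, for normal predictors, vanishes at every unit $v$. The argument of Step 3 shows that its increment is $o_P(r_n)$.

The increment of the part with $\Pi$ is

$$n^{-1}\{\Psi_l(b')-\Psi_l\}^T\Pi H_k(Xb')+\mathbf E\delta'+O_P(r_n^2),\qquad \mathbf E=n^{-1}\Psi_l^T\Pi\,\mathrm{diag}\{H_k'(\mathbf u)\}X .$$

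The first term is $o_P(r_n)$, by (B.5), (B.6) and $\|H_k(Xb')-H_k(\mathbf u)\|=O_P(n^{1/2}r_n)$. By Lemma 1(b) and (B.6), $\|\mathbf E\|=O_P(1)$ and $\|\mathbf E\|_F^2=o_P(p)$. Given $\beta$, $\mathbf E$ is independent of the pilot samples, so (B.4) gives $\mathbf E\delta'=o_P(r_n)$. This proves (B.8), and hence $Ps_{lk}(\beta)=o_P(r_n)$.

Now fix $\eta_1>0$. We can write $g=\pi+\varphi$, where $\pi$ is a polynomial, $\varphi$ has vanishing Hermite coefficients through degree $M(\kappa+1,2d+4)$, and

$$E\{\varphi^2(N)(1+|N|)^{2d+4}\}\le\eta_1 .$$

Indeed, polynomials are dense in this weighted space, and the finitely many coefficients to be removed are continuous functionals on it. Take $d'\ge\deg\pi$. Then $n^{-1}P\Psi_l^T\Pi^\perp\pi(\mathbf u)=o_P(r_n)$.

The rows $V_i$ of $\Pi^\perp\Psi_l$ are polynomials in $\beta$ of degree at most $d+2$. Use Lemma 3(c) for the diagonal terms below and Lemma 3(a) for the others:

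$$E_\beta\Big\|\sum_i\varphi(u_i)V_i\Big\|^2\le\{C_d\eta_1+o(1)+O(np^{-\kappa-1})\}\sum_iE_\beta\|V_i\|^2 .$$

Thus $n^{-1}P\Psi_l^T\Pi^\perp g(\mathbf u)=Pw_l+o_P(r_n)$, where $E_\beta\|w_l\|^2\le\{C_d\eta_1+o(1)\}r_n^2$.

*Step 5: the noise.* Given $(X,\beta,b)$, the $\xi_i$ are independent and centered, with variances at most $C\{1+g^2(u_i)\}$. Lemma 3(c) and (B.6) give $n^{-1}\Psi_l^T\Pi\boldsymbol\xi=o_P(r_n)$.

The largest of these variances is $o_P(r_n^{-2})$, because $g$ is tempered, and $\|\Delta_l\|_F^2=O_P(npr_n^2)$. Hence $n^{-1}\Delta_l^T\Pi^\perp\boldsymbol\xi=o_P(r_n)$ as well.

*Step 6: conclusion.* The projection $I-P$ has bounded rank and, given $\beta$, is independent of the first pilot sample. By (B.4), $P\delta=\delta+o_P(r_n)$. Steps 2–5 therefore give

$$PS_l=-c_l\delta+P(n^{-1}\Psi_l^T\boldsymbol\xi+w_l)+o_P(r_n).$$

Let $\Omega_{lk}=E\{(g^2H_lH_k)(N)\}$ and $c=(c_K,\ldots,c_d)^T$, which is nonzero for large $d$. The weak law for uniformly integrable arrays, Lemma 2 and $\rho\to0$ give $\hat c\to c$ and $\widehat\Omega\to(1+\tau)\Omega$. Hence $\hat a\to a=\Omega^{-1}c/(c^T\Omega^{-1}c)$. Since $a^Tc=1$,

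$$b+P\sum_l\hat a_lS_l-\beta=P\sum_la_l(n^{-1}\Psi_l^T\boldsymbol\xi+w_l)+o_P(r_n).$$

The loss is at most the squared norm of this vector. Lemmas 1(c) and 2 give

$$r_n^{-2}\Big\|n^{-1}\sum_la_l\Psi_l^T\boldsymbol\xi\Big\|^2\to\tau a^T\Omega a=\frac{\tau}{c^T\Omega^{-1}c}$$

in probability.

Since $c_l=E\{(g'H_l)(N)\}$, the number $c^T\Omega^{-1}c$ is the maximum of $[E\{(fg')(N)\}]^2/E\{(f^2g^2)(N)\}$ over $f\in\mathrm{span}(H_K,\ldots,H_d)$. Polynomials are dense for the norm in this denominator. The constraints $E\{f(N)N^k\}=0$, $k<K$, are continuous for that norm, because $1/g$ is tempered. As $d\to\infty$ the maximum thus increases to the supremum over all $f$ satisfying the constraints. By the projection theorem this supremum is $\mathcal I_K$, which is positive by (C4).

Choose $d$ large, and choose $\gamma$ small to account for the observations spent on the pilots. Then choose $\eta_1$ small and apply Markov's inequality to the $w_l$. ∎

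**Proof of Theorem 3.** We place a prior on $m$, independent of $\beta$, and show that the average success probability tends to zero. The prior does not depend on the estimator, so the statement for lists follows by a union bound. The last step is a localized form of the van Trees argument (Gill and Levit (1995)).

*Step 1: the prior.* Let $K\ge1$. Decrease $\rho$ if necessary, and choose $\lambda$, so that $\rho\to0$, $\lambda\to0$ and $n\rho^4\lambda^2/p^K\to\infty$. Let $G_l$, $1\le l\le K$, be tensors of order $l$ with independent standard normal entries. Put

$$F(x)=\sum_{l=1}^Kp^{-l/2}\langle G_l,x^{\otimes l}\rangle,\qquad h(x)=\rho^2S\{\lambda F(x)\},\qquad S(t)=\frac{1+\tanh2t}{2}.$$

Let $m=\pm h^{1/2}$, with frozen signs as in Section 3.2. Then $|m|\le\rho$. At a cost of $1/n$ in total variation, we may treat the signs as independent across observations. With $g=g(u)$, the response then has conditional density

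$$f(y;g,h)=(2\pi g)^{-1/2}e^{-(y^2+h)/(2g)}\cosh(yh^{1/2}/g).$$

Let $Q(t)=\sum_{l=1}^Kq_lt^l$, where $Q'$ attains the minimum in (2.3). Change variables to

$$\widetilde G_l=G_l+(\rho^2\lambda)^{-1}q_lp^{l/2}\beta^{\otimes l}.$$

At fixed $\widetilde G$, the spherical gradient of $h$ in $\beta$ is $-S'(\lambda F)Q'(u)(x-u\beta)$.

*Step 2: the score.* Let $U$ be the spherical gradient in $\beta$ of the log joint density of $(\beta,\widetilde G,\text{data})$. The prior contributes a term with second moment

$$(\rho^2\lambda)^{-2}\sum_lq_l^2\,p^l\,l(p-1)=o(np).$$

Observation $i$ contributes

$$\{g'(u_i)\,\partial_g\log f-S'(\lambda F(x_i))Q'(u_i)\,\partial_h\log f\}(x_i-u_i\beta).$$

As $h\to0$, both partial derivatives tend to $(y^2-g)/(2g^2)$. For $h\le1$, both are bounded by $C(1+y^2)(1+g^{-2})$. Also $EF^2(x)=O(1)$, so $S'(\lambda F)\to1$ in probability. By (C5), the contribution of observation $i$ therefore differs by $o(p)$ in mean square from

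$$\frac{\epsilon_i^2-1}{2}\cdot\frac{g'(u_i)-Q'(u_i)}{g(u_i)}\,(x_i-u_i\beta).$$

The differences are centered and independent given $(\beta,G)$, so their sum has second moment $o(np)$. Lemmas 1(c) and 2, together with $E\|U\|^2=O(np)$, give

$$\|U\|/(np)^{1/2}\to(\mathcal I_K/2)^{1/2}\quad\text{in }L^1. \tag{B.9}$$

For $K=0$, (B.9) holds directly with $m=0$ and $Q=0$.

*Step 3: integration by parts.* We may take $t>0$. Fix $t<t'<2/\mathcal I_K$. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[0,t]$ and to 0 beyond $t'$.

For fixed data, regard $L=1-(\hat\beta^T\beta)^2$ as a function of $\beta$. On the sphere, $\|\nabla L\|^2=4L(1-L)$ and $\Delta L=2(p-1-pL)$. Writing $\chi$ for $\chi(nL/p)$, the vector field $V=\chi\nabla L/2$ therefore satisfies, uniformly,

$$\mathrm{div}\,V=p\chi+o(p),\qquad\|V\|\le\chi\,(t'p/n)^{1/2}.$$

Integration by parts on the sphere gives $E\,\mathrm{div}\,V=-E(V^TU)$. By (B.9),

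$$E\chi\le(t'\mathcal I_K/2)^{1/2}E\chi+o(1).$$

Hence $\Pr(nL/p\le t)\le E\chi\to0$. ∎

### Appendix C: Auxiliary results

We use two published inequalities. First, under (C1), every 1-Lipschitz $f$ satisfies $\Pr\{|f(x)-Ef(x)|>t\}\le Ce^{-t/C}$ (Gromov and Milman (1983)).

Second, let $S_i$ be independent centered $d_1\times d_2$ matrices. Put $\ell=1+\log(d_1+d_2)$ and $v=\max(\|\sum ES_iS_i^T\|,\|\sum ES_i^TS_i\|)$. By Tropp (2016, Theorem I),

$$\Big(E\big\|\sum S_i\big\|^2\Big)^{1/2}\le C(\ell v)^{1/2}+C\ell\,(E\max_i\|S_i\|^2)^{1/2}. \tag{C.1}$$

Conditions (C1) and (C2) are assumed in all three lemmas.

**Lemma 1.** *(a) All moments of $\|x\|-p^{1/2}$, and of $b^Tx$ for unit $b$, are bounded, and $E|x^T\tilde x|^k\le C_kp^{k/2}$. Call $(x,\tilde x)$ regular if $\Gamma$, their Gram matrix divided by $p$, satisfies $\|\Gamma-I\|\le p^{-2/5}$. Regularity fails with probability $O(p^{-s})$ for every $s$.*

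*(b) Let $(a_i,x_i)$ be independent and identically distributed, with all moments of $a_i$ bounded. Then $\|n^{-1}\sum a_ix_ix_i^T-E(a_1x_1x_1^T)\|=O_P(p^{-s})$ for some $s>0$. In particular, $\|\mathrm{diag}(a_i)X\|=O_P(n^{1/2})$.*

*(c) Let $y_i\in\mathbb R^p$ be independent, identically distributed and centered, with $\|Ey_1y_1^T\|\le C$ and $\|y_1\|^2/p$ uniformly integrable. Then $\|\sum y_i\|^2/(np)-E\|y_1\|^2/p\to0$ in probability.*

*Proof.* For (a), apply concentration to $\|x\|$, to $b^Tx$, and conditionally to $x^T\tilde x/\|\tilde x\|$.

For (b), use (C.1) with $v\le Cnp$ and $E\max_i\|S_i\|^2\le C_kn^{1/k}p^2$, taking $k$ large. The last assertion follows on replacing $a_i$ by $a_i^2$.

For (c), the off-diagonal sum has second moment at most $2n^2\|Ey_1y_1^T\|_F^2\le Cn^2p$. The weak law applies to the diagonal sum. ∎

**Lemma 2.** *Let $\varphi$ be continuous and tempered, and let $z\sim N(0,I_p)$. For $j=0,1,2$,*

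$$\|E_x\{\varphi(\beta^Tx)x^{\otimes j}\}-E_z\{\varphi(\beta^Tz)z^{\otimes j}\}\|=o_P(1).$$

*Proof.* Let $\mathcal K_r$ be the $r$th cumulant tensor of $x$, $r\ge3$. We combine the device of Good (1975) with an iterated Poincaré inequality, as used for example by Li and Liu (2021).

Put $W=\sum_{k=1}^r\omega^kx_k$, where $\omega$ is a primitive $r$th root of unity and the $x_k$ are independent copies of $x$. Additivity of cumulants gives $EW^{\otimes s}=0$ for $1\le s<r$, and $EW^{\otimes r}=r\mathcal K_r$. The Poincaré inequality tensorizes. For a symmetric tensor $S$ of order $1\le s<r$ it gives

$$E|\langle S,W^{\otimes s}\rangle|^2\le C_Prs^2\,E\|S[W^{\otimes(s-1)}]\|^2 .$$

By induction over the slices of $S$, the left side is at most $C\|S\|_F^2$. By the Cauchy–Schwarz inequality, every flattening of $\mathcal K_r$ into a $p^s\times p^{r-s}$ matrix, $1\le s<r$, has bounded operator norm.

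Write $\beta=\zeta/\|\zeta\|$ with $\zeta$ standard normal. View $\mathcal K_r[\zeta]=\sum_k\zeta_k\mathcal K_r[e_k]$ as a $p\times p^{r-2}$ matrix. The two variance terms in (C.1) are the squared norms of the flattenings with $s=1$ and $s=2$. Hence

$$\|\mathcal K_r[\beta]\|=O_P(p^{-1/2}\log^{3/2}p).$$

Expand $E_x\{u^k(v_1^Tx)\cdots(v_j^Tx)\}$ in cumulants, for unit $v_1,\ldots,v_j$. As $j\le2$, each block of size at least three contains a copy of $u$. Such a block is therefore $o_P(1)$, uniformly in the $v_i$. This proves the lemma for polynomials.

In particular, the conditional law of $u$ converges weakly to that of $N$, in probability. For a polynomial $\pi$, uniform integrability then gives

$$\|E_x\{(\varphi-\pi)(u)x^{\otimes j}\}\|^2\le CE_x(\varphi-\pi)^2(u)=CE(\varphi-\pi)^2(N)+o_P(1).$$

The same bound holds for $z$, and $E(\varphi-\pi)^2(N)$ can be made arbitrarily small. ∎

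**Lemma 3.** *For $s>0$ and an integer $k\ge0$ there is an integer $M(s,k)\ge1$ with the following property. Let $\varphi$ be tempered, with vanishing Hermite coefficients through degree $M(s,k)$. Then (a) and (b) hold for large $p$.*

*(a) For every regular pair $(x,\tilde x)$ and every polynomial $V$ of degree at most $k$,*

$$|E_\beta\{\varphi(\beta^Tx)\varphi(\beta^T\tilde x)V(\beta)\}|\le Cp^{-s}E_\beta|V|.$$

*(b) For every $f\in L^2$ not depending on $\beta$,*

$$E_\beta\big([E_x\{f(x)\varphi(\beta^Tx)\}]^2\big)\le Cp^{-s}Ef^2(x).$$

*(c) Let $\varphi$ instead be any tempered function. Uniformly over $x$ in a regular pair and over polynomials $V\ge0$ of degree at most $k$,*

$$E_\beta\{\varphi^2(\beta^Tx)V\}\le C_k\big[E\{\varphi^2(N)(1+|N|)^k\}+o(1)\big]E_\beta V,$$

*where $C_k$ depends only on $k$.*

*Proof.* The vector $z=(\beta^Tx,\beta^T\tilde x)^T$ has density

$$\frac{p-2}{2\pi p}(\det\Gamma)^{-1/2}\,(1-z^T\Gamma^{-1}z/p)_+^{(p-4)/2}.$$

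For large $p$ this is at most $Ce^{-\|z\|^2/4}$, and it is bounded below on the unit disc.

Averaging over the rotations that fix $x$ and $\tilde x$ shows that $\bar V(z)=E_\beta(V\mid z)$ is a polynomial of degree at most $k$. By equivalence of norms in finite dimensions, its coefficients are at most $C_kE_\beta|V|$ in modulus.

On $\{\|z\|\le\log p\}$ the density is a bounded constant times $e^{-\|z\|^2/2}e^{\Lambda(z)}$, where

$$\Lambda(z)=\|z\|^2/2+(p/2-2)\log(1-z^T\Gamma^{-1}z/p),\qquad|\Lambda(z)|\le p^{-1/3}.$$

Truncate the logarithmic series and then the exponential series. On this disc, $e^\Lambda=\pi_*+O(p^{-s})$, where $\pi_*$ is a polynomial with bounded coefficients and degree at most some $M_0(s)$. The integrals outside the disc decay faster than any power of $p$. Up to $O(p^{-s})E_\beta|V|$, the expectation in (a) is therefore a multiple of

$$\int_{\mathbb R^2}\varphi(z_1)\varphi(z_2)\bar V(z)\pi_*(z)e^{-\|z\|^2/2}\,dz .$$

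With $M(s,k)=M_0(s)+k+1$, integration over $z_1$ gives zero. This proves (a).

For (b), put $\Phi(x,\tilde x)=E_\beta\{\varphi(\beta^Tx)\varphi(\beta^T\tilde x)\}$. The left side equals $E\{f(x)f(\tilde x)\Phi\}$, which is at most $Ef^2\,(E\Phi^2)^{1/2}$. Use (a) on regular pairs. On the other pairs use Lemma 1(a), temperedness and the Cauchy–Schwarz inequality. Together these give $E\Phi^2\le Cp^{-2s}$.

For (c), the same conditioning argument in one dimension gives $E_\beta(V\mid\beta^Tx)\le C_k(1+|\beta^Tx|)^kE_\beta V$. The density of $\beta^Tx$ converges to the standard normal density and is dominated by $Ce^{-t^2/4}$. Dominated convergence finishes the proof. ∎
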